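# Eigenvalue Tests for Fractional-Order Networks with State-Dependent Influence: The Aizerman, Kalman and Markus–Yamabe Problems under Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social influence depends on current opinions, while social response depends on past ones. In this paper, a network with both features is modeled as a nonlinear fractional-order system of order $\alpha\in(0,1)$, and the eigenvalues of its frozen linear models are used to certify global convergence. Such tests fail for integer-order systems, but long memory is shown to restore them in every dimension. Suppose that one weight, entering through a rank-one term, varies in a compact interval on which all frozen matrices are Hurwitz. The network is then globally Mittag-Leffler stable for $\alpha\le1/2$, however the weight depends on time or state, and $1/2$ is sharp for this class. If the varying term is a time-invariant scalar nonlinearity with slopes in that interval, global asymptotic stability holds for $\alpha\le3/4$. For a general $C^1$ vector field whose Jacobians lie in a compact set of matrices without eigenvalues in $[0,\infty)$, global Mittag-Leffler stability holds for $\alpha\le1/(10\kappa)$, where $\kappa$ is a resolvent bound. This threshold is optimal within a factor of ten, and no field-independent threshold exists even for Hurwitz Jacobians. Unequal small orders are covered under a P-matrix condition.

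## 1 Introduction

People change their opinions in response to one another, and two features make the outcome hard to predict. The attention given to a neighbor depends on the opinions currently held, so the group dynamics are nonlinear. Each person is also affected by opinions held long ago. The first feature can keep a group oscillating indefinitely. This paper shows that enough of the second removes such oscillations, under conditions that involve only eigenvalues.

Memory is commonly modeled by a derivative of order $\alpha\in(0,1)$, with smaller orders representing longer memory. In [1], Kan, Klotz, Pasiliao and Dixon study containment control for a fractional-order social network with state-dependent weights. They observe that the eigenvalue tests available for constant weights [2], [3] do not apply to their model, and they instead transfer a converse Lyapunov function from the integer-order system. However, that function is only known to decrease along integer-order trajectories. The transfer is not used here.

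Several other stability tools are available. In [4], the eigenvalue test of [2] is justified for nonlinear systems, but only near an equilibrium. In [5], linear cyclic networks are shown to be stable at small orders. Global nonlinear results are obtained by Lyapunov's direct method [6]–[8], for accretive nonlinearities [9], and for triangular vector fields [10]. These results require a Lyapunov function or a special structure, which eigenvalues alone do not supply.

Whether eigenvalues can decide global stability is a classical question. For a feedback loop with one scalar nonlinearity, Aizerman [11] and Kalman [12] conjectured that it suffices to check every constant gain in the sector of the nonlinearity, or in its range of slopes, respectively. Markus and Yamabe [13] conjectured that it suffices for every Jacobian of a vector field to be Hurwitz. All three conjectures are false for integer-order systems (see [14], [15] and the references therein).

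This work keeps the classical Hurwitz hypothesis, imposed on a compact set of matrices, and lowers the order of the derivative. Aizerman's conjecture is proven in every dimension for $\alpha\le1/2$, even for gains that depend on time or on the whole state (Theorem 2). For such gains, it fails at every larger order. Kalman's conjecture is proven in every dimension for $\alpha\le3/4$ (Theorem 3). For general vector fields, the Markus–Yamabe conclusion is proven below an explicit order determined by the set of Jacobians (Theorem 1), and this dependence cannot be removed (Theorem 4). Theorem 1 only excludes eigenvalues in $[0,\infty)$, so it also applies to networks whose integer-order versions have an unstable equilibrium. To my knowledge, these results are new.

The proof of Theorem 1 uses a resolvent inequality, as in the accretive theory [9], but allows a constant larger than one and absorbs the loss in a Hölder estimate. Theorems 2 and 3 rest on the observation that lowering the order contracts and smooths the phase of a transfer function. This observation is combined with the circle criterion [16], a spectral radius argument of Barnes [17], the multipliers of Zames and Falb [18], and a class of Wiener–Hopf products due to Rogers [19].

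## 2 Preliminaries

For $0<\alpha<1$, let
$$D^\alpha x(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{x(t)-x(t-s)}{s^{1+\alpha}}\,ds.\tag{1}$$
The restriction of $x$ to $(-\infty,0]$ is called its *past*, and it is always assumed bounded and Lipschitz. For a constant past, (1) is the Caputo derivative. Note that $D^\alpha e^{st}=s^\alpha e^{st}$ when $\operatorname{Re}s\ge0$.

Let $I^\alpha$ denote convolution with $t^{\alpha-1}/\Gamma(\alpha)$ on $[0,\infty)$. The equation $D^\alpha x=u$ for $t>0$ is understood as
$$x=x(0)+I^\alpha(u+\eta),\qquad \eta(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^0\frac{x(s)-x(0)}{(t-s)^{1+\alpha}}\,ds.$$
The function $\eta$ is bounded and continuous, with $|\dot\eta(t)|\le Ct^{-\alpha}$ and $|\eta(t)|\le t^{-\alpha}\sup_{s\le0}|x(s)-x(0)|$. Constants $C$ may change from line to line.

Consider the system
$$D^{\alpha_i}q_i=f_i(q),\qquad i=1,\dots,m,\tag{2}$$
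where $q_i\in\mathbb R^d$, $q\in\mathbb R^N$ is the stacked vector, and $\alpha_i\in(0,1)$. Let $\gamma=\min_i\alpha_i$.

**Definition 1** (cf. [6]). An equilibrium $q^*$ is *globally Mittag-Leffler stable* if there is a constant $C$ such that every solution exists for all $t\ge0$ and satisfies
$$\|q(t)-q^*\|\le CR\,(1+t)^{-\gamma},\qquad R=\sup_{s\le0}\|q(s)-q^*\|.$$

**Lemma 1.** *If $f$ is locally Lipschitz, each past determines a unique solution of (2), which continues while it stays in a compact subset of the domain of $f$. On each interval $[0,t_1]$ of existence,*
$$\|q(t)-q(t-h)\|\le Ch\,t^{\gamma-1},\qquad 0<h\le t\le t_1,$$
*and (2) holds pointwise for $t>0$.*

**Proof.** Existence, uniqueness and continuation are standard [20, Ch. 12]. Let $g=f(q)+\eta$, extended by zero to $t<0$, and let $\Delta(t)=q(t)-q((t-h)_+)$. Then $\Delta_i=I^{\alpha_i}[g_i-g_i(\cdot-h)]$.

Recall that $t^a-(t-h)_+^a\le ht^{a-1}$ for $0<a<1$. The bracket is bounded by $C$ on $[0,h]$, and by $C\|\Delta(t)\|+Cht^{-\alpha_i}$ for $t>h$. Hence
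$$\|\Delta(t)\|\le Cht^{\gamma-1}+C\int_0^t(t-s)^{\gamma-1}\|\Delta(s)\|\,ds.$$
Iterating this inequality (the singular Gronwall lemma) gives the bound. Thus $q$ is absolutely continuous, and locally Lipschitz for $t>0$. Integration by parts gives the pointwise equation. ∎

**Lemma 2.** *Let $A$ be Hurwitz and $v$ be locally bounded. The solution of $D^\alpha q=Aq+v$ is $q=q^0+\Phi*v$, where $\Phi$ has Laplace transform $(s^\alpha I-A)^{-1}$ and, with $R=\sup_{s\le0}\|q(s)\|$,*
$$\|\Phi(t)\|\le C\min\{t^{\alpha-1},t^{-1-\alpha}\},\qquad \|\Phi\|*t^{-\alpha}\le C(1+t)^{-\alpha},\qquad \|q^0(t)\|\le CR(1+t)^{-\alpha}.$$

**Proof.** Variation of constants gives $\Phi=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)$ and $q^0=E_{\alpha,1}(t^\alpha A)q(0)+\Phi*\eta$. In the left half-plane, the Mittag-Leffler functions satisfy $E_{\alpha,1}(z)=O(|z|^{-1})$ and $E_{\alpha,\alpha}(z)=O(|z|^{-2})$ [21, Ch. 1]. Cauchy's formula transfers these bounds to matrices. The convolution bound follows by splitting the integral at $t/2$. ∎

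**Lemma 3** (Hadamard; see [22, §5.3]). *If $F:\mathbb R^N\to\mathbb R^N$ is $C^1$ and $\|DF(x)^{-1}\|\le L$ for all $x$, then $F$ is bijective and $F^{-1}$ is $L$-Lipschitz.*

## 3 Problem Formulation

### 3.1 Individual Social Behavior

The state $q_i$ in (2) represents the opinions of follower $i$, and $f_i$ is the influence that this follower receives. Two settings are considered, each with a set $\mathcal T$ of scalings.

- *Common order.* All $\alpha_i$ equal $\alpha$, the norm on $\mathbb R^N$ is arbitrary, and $\mathcal T=\{\tau I:\tau>0\}$.
- *Individual orders.* The $\alpha_i$ may differ, $\|q\|=\max_i|q_i|$, and $\mathcal T=\{\operatorname{diag}(\tau_iI_d):\tau_i>0\}$.

A *block* means the whole vector $q$ in the first setting and one $q_i$ in the second.

### 3.2 Social Interaction

As in [1], the motivating influence is
$$f_i(q)=\sum_jm_{ij}(q)(q_j-q_i),\tag{3}$$
where $j$ ranges over followers and stationary leaders. Here the weights $m_{ij}\ge0$ are $C^1$ on $\mathbb R^N$, and their positive values define a directed graph $\mathcal G(q)$. The theorems do not require the form (3), so antagonistic influence and coupling between issues are allowed.

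Special attention is given to a network of common order with equilibrium at the origin in which only one weight varies. After the range of that weight is normalized, the dynamics are
$$D^\alpha q=(A+k\,bc^T)q,\qquad |k|\le1,\tag{4}$$
where $b,c\in\mathbb R^N$ and $k$ may depend on time and state. This includes the Lur'e system
$$D^\alpha q=Aq+b\,\phi(c^Tq),\qquad |\phi(y)|\le|y|.\tag{5}$$

**Assumption 1** (for (4) and (5) only). The matrix $A+kbc^T$ is Hurwitz for every constant $k\in[-1,1]$.

### 3.3 Objectives

The objective is to find the orders at which these eigenvalue hypotheses imply global asymptotic stability. Aizerman's problem concerns (5) under Assumption 1. Kalman's problem adds that $\phi$ is $1$-Lipschitz. The Markus–Yamabe problem concerns (2), and is considered here for Jacobians in a compact set of matrices.

## 4 Eigenvalue Conditions

To prepare for the analysis, the spectral hypotheses are converted into estimates. For a set $\mathcal A$ of real matrices, define
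$$\kappa(\mathcal A)=\sup\{\|(I-TA)^{-1}\|:A\in\mathcal A,\ T\in\mathcal T\}\in[1,\infty],$$
with the value $\infty$ if some inverse does not exist. A *P-matrix* is a matrix whose principal minors are all positive.

**Lemma 4.** *Let $\mathcal A$ be compact. Its members are invertible and $\kappa(\mathcal A)<\infty$ in each of the following cases:*

*(a) the order is common and no $A\in\mathcal A$ has an eigenvalue in $[0,\infty)$;*

*(b) the orders are individual and $-A$ is a P-matrix for every $A\in\mathcal A$.*

**Proof.** With $\Theta=T(I+T)^{-1}$, one has $(I-TA)^{-1}=(I-\Theta-\Theta A)^{-1}(I-\Theta)$. By compactness, it suffices that $I-\Theta-\Theta A$ be invertible when the entries of $\Theta$ range over $[0,1]$. In case (a), this is the hypothesis. In case (b), the determinant is a convex combination of $1$ and the principal minors of $-A$. ∎

For (4), let $G(\lambda)=c^T(\lambda I-A)^{-1}b$ and $H=(1+G)/(1-G)$.

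**Lemma 5.** *Under Assumption 1, $H$ is finite and avoids $(-\infty,0]$ on $\operatorname{Re}\lambda\ge0$. Its principal argument $\varphi$ is harmonic, vanishes on $[0,\infty]$, and satisfies, for some $\varphi_0<\pi$,*
$$|\varphi(re^{i\vartheta})|\le2\varphi_0|\vartheta|/\pi,\qquad|\vartheta|\le\pi/2.\tag{6}$$

**Proof.** Since $\det(\lambda I-A-kbc^T)=\det(\lambda I-A)(1-kG(\lambda))$, the function $G$ takes no real value of modulus at least one on the closed right half-plane. This proves the first claim. Since $H(\infty)=1$, compactness gives $|\varphi|\le\varphi_0<\pi$. On $[0,\infty]$, $H$ is real and hence positive. The maximum principle, applied to $\pm\varphi-2\varphi_0|\vartheta|/\pi$ in each quadrant, gives (6). ∎

## 5 Convergence Analysis

The analysis has four parts. General vector fields are treated first, followed by one arbitrarily varying weight and then by one slope-restricted nonlinearity. The last part establishes limits on all such tests.

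### 5.1 General State-Dependent Influence

At small order, $D^\alpha$ acts on increments of duration $h$ almost as multiplication by $h^{-\alpha}$. The following lemma uses this fact to exclude oscillation on all time scales at once.

**Lemma 6.** *Let $f$ be locally Lipschitz, let $q$ solve (2) up to time $t_1$, and let $W$ be the diameter of $q((-\infty,t_1])$. Let $\bar\kappa\ge1$ and $\max_i\alpha_i\le1/(10\bar\kappa)$. Suppose that for all $0<s<t\le t_1$ there is $s'\in[s,t)$ such that*
$$\|q(t)-q(s)\|\le\bar\kappa\,\big\|q(t)-q(s')-T[f(q(t))-f(q(s'))]\big\|\quad\text{for all }T\in\mathcal T.\tag{7}$$
*Let $T_t\in\mathcal T$ have entries $\Gamma(1-\alpha_i)t^{\alpha_i}$. Then, for $0<t\le t_1$,*
$$T_tf(q(t))=q(t)-\bar q(t)+e(t),\qquad\|e(t)\|\le\frac{\sqrt2\,W}{4\bar\kappa},\tag{8}$$
*where each block of $\bar q(t)$ is a weighted average of the past of that block.*

**Proof.** By Lemma 1, the quantity
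$$V=\sup_{0<t\le t_1,\ h>0}\sqrt{t/h}\;\|q(t)-q(t-h)\|$$
is finite. Pairs with $h\ge t/2$ contribute at most $\sqrt2\,W$.

Let $h<t/2$. Take $s'$ from (7) with $s=t-h$, and put $h'=t-s'\le h$. For a block $x$ of order $\alpha$, let $\tau=\Gamma(1-\alpha)h'^\alpha$. By (1),
$$\tau D^\alpha x(t)=\alpha\int_0^\infty[x(t)-x(t-h'r)]\,r^{-1-\alpha}dr.\tag{9}$$
Split this integral at $r=1$, use $\alpha\int_1^\infty r^{-1-\alpha}dr=1$, and subtract the same formula at time $s'$. This gives
$$\begin{aligned}x(t)-x(s')-\tau[D^\alpha x(t)-D^\alpha x(s')]={}&\alpha\int_0^\infty[x(s')-x(s'-h'r)]\big(r^{-1-\alpha}-(1+r)^{-1-\alpha}\big)dr\\&-\alpha\int_0^1[x(t)-x(t-h'r)]\,r^{-1-\alpha}dr.\end{aligned}$$
Since $s'>t/2$, both brackets on the right have norm at most $V\sqrt{2hr/t}$. Moreover, $\int_0^1r^{-1/2-\alpha}dr=2/(1-2\alpha)$. Writing the difference of powers as $(1+\alpha)\int_0^1(r+v)^{-2-\alpha}dv$ gives
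$$\int_0^\infty r^{1/2}\big(r^{-1-\alpha}-(1+r)^{-1-\alpha}\big)dr=\frac{\mathrm B(\frac12,\frac12+\alpha)}{1-2\alpha}\le\frac{\pi}{1-2\alpha},$$
where $\mathrm B$ is the Beta function. Every block satisfies $\bar\kappa\alpha/(1-2\alpha)\le1/8$. Therefore (7), with $T=T_{h'}$, yields
$$\sqrt{t/h}\;\|q(t)-q(t-h)\|\le\frac{\sqrt2\,(2+\pi)}8V\le0.91\,V.$$
Thus $V\le\max\{\sqrt2\,W,\,0.91V\}$, and so $V\le\sqrt2\,W$.

Finally, use (9) with $h'=t$. The part $r>1$ equals $x(t)$ minus an average of the past. The part $r<1$ has norm at most $2\alpha V/(1-2\alpha)\le V/(4\bar\kappa)$. ∎

**Theorem 1.** *Let $\mathcal A$ be a compact set of invertible matrices with $\kappa=\kappa(\mathcal A)<\infty$.*

*(a) Let $f\in C^1(\mathbb R^N)$ have all its Jacobians in $\mathcal A$. If $\max_i\alpha_i\le1/(10\kappa)$, then (2) has a unique equilibrium, and it is globally Mittag-Leffler stable.*

*(b) Let $f$ be $C^1$ near a compact set $\mathcal K$, with $Df(\mathcal K)\subset\mathcal A$. There is $\alpha_0>0$, independent of the past, with the following property. If $\max_i\alpha_i\le\alpha_0$, every solution that stays in $\mathcal K$ for $t\ge0$ converges to an equilibrium at the rate $O(t^{-\gamma})$.*

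**Proof.** Let $\mu=\max_{\mathcal A}\|A^{-1}\|$. Since $\Gamma(1-\alpha_i)\ge1$, (8) implies
$$\|f(q(t))\|\le2Wt^{-\gamma},\qquad t\ge1.\tag{10}$$

(a) Apply Lemma 3 to $f$ and to $x\mapsto x-Tf(x)$. It shows that $f$ has a unique zero $q^*$, that $\|x-q^*\|\le\mu\|f(x)\|$, and that
$$\|x-y\|\le\kappa\,\|x-y-T[f(x)-f(y)]\|\tag{11}$$
for all $x,y$ and $T\in\mathcal T$. Hence (7) holds with $\bar\kappa=\kappa$ and $s'=s$.

Let $Z=\sup_{t\le t_1}\|q(t)-q^*\|$, so that $W\le2Z$. Taking $x=q(t)$, $y=q^*$ and $T=T_t$ in (11), and using (8), gives
$$\|q(t)-q^*\|\le\kappa\|\bar q(t)-q^*-e(t)\|\le\kappa R+Z/\sqrt2.$$
Thus $Z\le4\kappa R$ for every $t_1$, and the solution is global. By (10), $\|q(t)-q^*\|\le16\mu\kappa R\,t^{-\gamma}$ for $t\ge1$.

(b) For $A\in\mathcal A$, the matrix $(I-TA)^{-1}T=[(I-TA)^{-1}-I]A^{-1}$ has norm at most $(\kappa+1)\mu$. Choose $\delta>0$ such that, for $x,y\in\mathcal K$ with $\|x-y\|\le\delta$,
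$$f(x)-f(y)=A(x-y)+v,\qquad A=Df(y),\qquad\|v\|\le\frac{\|x-y\|}{2(\kappa+1)\mu}.$$
The identity
$$x-y=(I-TA)^{-1}\big(x-y-T[f(x)-f(y)]\big)+(I-TA)^{-1}Tv$$
shows that such pairs satisfy (11) with $2\kappa$ in place of $\kappa$.

If $\|q(t)-q(s)\|\le\delta$, take $s'=s$. Otherwise, continuity gives $s'\in(s,t)$ with $\|q(t)-q(s')\|=\delta$. In both cases, (7) holds with $\bar\kappa=2\kappa\max\{1,\operatorname{diam}\mathcal K/\delta\}$. Let $\alpha_0=1/(10\bar\kappa)$. Then $f(q(t))=O(t^{-\gamma})$ by (10). The zeros of $f$ in $\mathcal K$ are nondegenerate and hence finite in number. The continuous curve $q$ therefore converges to one of them at the same rate. ∎

The spectral conditions of Lemma 4 cannot be substantially weakened.

**Corollary 1.** *Let $\mathcal A$ be compact, and consider all $C^1$ fields on $\mathbb R^N$ with Jacobians in $\mathcal A$.*

*(a) All of them have a globally Mittag-Leffler stable equilibrium at all sufficiently small common orders if and only if no member of $\mathcal A$ has an eigenvalue in $[0,\infty)$.*

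*(b) Let $d=1$. If $-\mathcal A$ consists of P-matrices, the same conclusion holds for $D^{\alpha_i}q_i=K_if_i(q)$, for all gains $K_i>0$ and all orders below a threshold depending only on $\mathcal A$. If some $-A$ has a negative principal minor, there are gains for which it fails at all orders.*

**Proof.** Sufficiency follows from Lemma 4 and Theorem 1, since the gains do not change $\kappa$. For necessity, take $f(q)=Aq$. If $Av=\lambda v$ with $\lambda\ge0$, then $E_{\alpha,1}(\lambda t^\alpha)v$ is a solution that does not decay. If $-A$ has a negative principal minor, then $\det(I-TA)$ changes sign on $\mathcal T$, so $TAv=v$ for some $T$ and $v\ne0$. With gains $T$, the function $e^tv$ is a solution at all orders. ∎

**Corollary 2** (Containment). *In (3), let a compact convex set $\mathcal C\subset\mathbb R^d$ contain the leaders' states and the followers' pasts. Suppose that $Df(\mathcal C^m)$ satisfies a condition of Lemma 4, and that every follower is influenced by a leader along a path of $\mathcal G(q)$ for each $q\in\mathcal C^m$. At all sufficiently small orders, each follower converges to a point of the leaders' convex hull at the rate $O(t^{-\gamma})$.*

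**Proof.** Let $\ell$ be a linear functional, and suppose that some $\ell(q_i(t_1))$ exceeds $\max_{\mathcal C}\ell$. Maximize $\ell(q_i(t))$ over followers and $t\le t_1$. At the maximizer, (1) is positive while $\ell(f_i)\le0$, a contradiction. Hence the solution stays in $\mathcal C^m$, and Theorem 1(b) applies. At the limiting equilibrium, a follower that maximizes $\ell$ over all individuals shares that value with all its neighbors, and hence with a leader. ∎

### 5.2 One State-Dependent Weight

The threshold in Theorem 1 depends on the network. When only one weight varies, a universal threshold is available.

**Theorem 2.** *Let Assumption 1 hold and let $\alpha\le1/2$. The origin of (4) is globally Mittag-Leffler stable, with one constant $C$ for all measurable $k:[0,\infty)\to[-1,1]$. In particular, the same estimate holds for state-dependent $k$ and for all solutions of (5).*

**Proof.** A contraction is first found in $L^2$. Since the free response need not be square integrable, the contraction is then transferred to a weighted $L^\infty$ space.

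By Lemma 2, $y=c^Tq$ satisfies $y=y^0+Sy$, where $y^0=c^Tq^0$, $Sy=g*(ky)$ and $g=c^T\Phi b$. The Fourier transform of $g$ is $G((i\omega)^\alpha)$. By (6),
$$|\varphi((i\omega)^\alpha)|\le\alpha\varphi_0<\pi/2.$$
Hence $\operatorname{Re}H>0$, and so $|G|<1$, at these points. Since $G(\infty)=0$, there is $\rho\in(0,1)$ with $\|S\|_{L^2}\le\rho$ for every $k$.

Let $S_n(t,s)$ be the kernel of $S^n$, let $\nu=\alpha/2$, and define
$$a_n=\sup_{k,t}\int|S_n(t,s)|\,ds,\qquad\beta_n=\sup_{k,t}\int|S_n(t,s)|(t-s)^\nu ds.$$
Both are finite by Lemma 2. The sequence $a_n$ is submultiplicative, so $r=\lim a_n^{1/n}$ exists. Subadditivity of $t^\nu$ gives $\beta_n\le n\beta_1a_1^{n-1}$ and $\beta_{2n}\le2a_n\beta_n$. Thus the upper limit $\beta$ of $\beta_n^{1/n}$ along powers of two is finite and satisfies $\beta\le\sqrt{r\beta}$. Therefore $\beta\le r$.

Since $g\in L^p$ for $1\le p<1/(1-\alpha)$, Young's inequality places some convolution power of $|g|$ in $L^2$. For large $n$, it follows that $|S^nv(t)|\le C\rho^n\|v\|_2$ for all $v\in L^2$, that is, $\|S_n(t,\cdot)\|_2\le C\rho^n$. Splitting the integral at $t-s=\theta^n$, with $\theta>1$, gives
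$$a_n\le C\rho^n\theta^{n/2}+\theta^{-\nu n}\beta_n.$$
Hence $r\le\max\{\rho\sqrt\theta,\theta^{-\nu}r\}$ for every $\theta>1$, and so $r\le\rho<1$.

Now let $w(t)=(1+\varepsilon t)^\alpha$. The quantity $w(t)/w(t-u)-1$ is at most $\min\{\varepsilon u,1\}$ for $u\le t/2$, and at most $(\varepsilon t)^\alpha$ for $u\le t$. Since $\int_{t/2}^\infty|g|\le Ct^{-\alpha}$,
$$\|wSw^{-1}-S\|_{L^\infty}\le\int_0^\infty|g(u)|\min\{\varepsilon u,1\}\,du+C\varepsilon^\alpha,$$
which tends to zero with $\varepsilon$. For small $\varepsilon$, a fixed power of $wSw^{-1}$ therefore has norm at most $1/2$, uniformly in $k$. The Neumann series gives $|y(t)|\le CR(1+t)^{-\alpha}$. Lemma 2 gives the same bound for $q=q^0+\Phi b*(ky)$. ∎

### 5.3 One Slope-Restricted Nonlinearity

Above order $1/2$, the phase of $H$ can exceed $\pi/2$. It is still a Poisson average of bounded data, however, and a multiplier can be constructed to follow it.

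**Theorem 3.** *Let Assumption 1 hold, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\alpha\le3/4$. Every solution of (5) satisfies $\|q(t)\|\le CR$ and $q(t)\to0$.*

**Proof.** By Theorem 2, it may be assumed that $1/2<\alpha\le3/4$.

*Step 1: the phase.* The function $\psi(s)=\varphi(s^\alpha)$ is bounded and harmonic in the sector $0<\arg s<2\pi/3$, and vanishes on its lower edge. Let $\xi(r)=\psi(re^{2\pi i/3})/\pi$. Then $|\xi|\le1$, and $\xi$ tends to zero at $0$ and $\infty$. Poisson's formula for a strip, in the variable $\log s$, gives for $\omega>0$
$$\psi(i\omega)=\int_{\mathbb R}\xi(\omega e^x)P_1(x)\,dx,\qquad P_1(x)=\frac{3/4}{\sqrt2\cosh(3x/2)-1}.$$

Let $P_2(x)=1/(2\cosh x)$. It is claimed that
$$\|P_1-P_2\|_{L^1}<\pi/2.\tag{12}$$
With $v=\sqrt2\cosh(x/2)$, one has $\cosh x=v^2-1$ and $\sqrt2\cosh(3x/2)-1=(v+1)(2v^2-2v-1)$. Thus $P_1\ge P_2$ exactly when $4v^2-7v+1\le0$. This means $v\le(7+\sqrt{33})/8$, or $|x|\le x_0$ with $0.99<x_0<1$. Direct integration gives
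$$\int_{-X}^XP_1=2\arctan\Big((1+\sqrt2)\tanh\frac{3X}4\Big),\qquad\int_{-X}^XP_2=2\arctan\tanh\frac X2.$$
The total masses are $3\pi/4$ and $\pi/2$. At $X=x_0$, the first arctangent has argument below $1.54$ and the second has argument above $0.45$. Hence
$$\|P_1-P_2\|_{L^1}<4(\arctan1.54-\arctan0.45)-\frac\pi4<4\arctan0.65-\frac\pi4.$$
Since $\tan(3\pi/16)>0.66$, (12) follows.

*Step 2: the multiplier.* Let $\tilde\xi$ equal $\xi$ on a large compact subinterval of $(0,\infty)$ and zero elsewhere, and let $\xi_\pm$ be its positive and negative parts. Define
$$B_\pm(s)=\exp\int_0^\infty\Big(\frac1r-\frac1{r+s}\Big)\xi_\pm(r)\,dr,\qquad M(s)=B_+(s)B_-(-s).$$
Because $0\le\xi_\pm\le1$, the argument of $B_\pm$ lies in $[0,\pi]$ on the upper half-plane. These functions are analytic outside a compact part of the negative axis, including at infinity. Their Nevanlinna representations are therefore $B_\pm(s)=B_\pm(\infty)-\int(s+r)^{-1}\sigma_\pm(dr)$, with finite nonnegative measures compactly supported in $(0,\infty)$. Partial fractions give
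$$M(s)=M(\infty)-\int\frac{B_-(r)\,\sigma_+(dr)}{r+s}-\int\frac{B_+(r)\,\sigma_-(dr)}{r-s}.$$
Since $M(0)=1$, there is a nonnegative $z\in L^1(\mathbb R)$ such that
$$M(i\omega)=1+\int_{\mathbb R}(1-e^{-i\omega s})z(s)\,ds.\tag{13}$$

From the definition, $\arg M(i\omega)=\int\tilde\xi(\omega e^x)P_2(x)\,dx$ for $\omega>0$. If the subinterval is large enough, (12) gives
$$\sup_\omega|\psi(i\omega)-\arg M(i\omega)|\le\|P_1-P_2\|_{L^1}+\frac\pi2\|\xi-\tilde\xi\|_\infty<\frac\pi2.$$
Negative frequencies are covered by conjugation. The functions $M$ and $1\pm G$ are bounded away from zero on the sets involved. Hence, for some $\varepsilon>0$,
$$\operatorname{Re}\big[\overline{(1+G)}\,M(i\omega)\,(1-G)\big]\ge\varepsilon,\qquad G=G((i\omega)^\alpha),\quad\omega\in\mathbb R.\tag{14}$$

*Step 3: stability.* For $\theta\in[0,1]$ and $y^0\in L^2(0,\infty)$, consider $y=y^0+g*u$ with $u=\theta\phi(y)$, where $g=c^T\Phi b$. Extend all signals by zero to $t<0$, and suppose first that $y\in L^2$.

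The functions $F_\pm(y)=y\pm\theta\phi(y)$ are nondecreasing and vanish at zero. With $\Psi(y)=\int_0^yF_+\,dF_-$, it follows that $F_+(y)[F_-(y)-F_-(y')]\ge\Psi(y)-\Psi(y')$. Taking $y'=y(t-s)$ and integrating in $t$ makes the right side vanish. By (13),
$$\langle y+u,\,M(y-u)\rangle\ge0.$$
Substitute $y+u=y^0+(1+G)u$ and $y-u=y^0-(1-G)u$. Parseval's identity and (14) give $\varepsilon\|u\|_2^2\le C\|y^0\|_2(\|u\|_2+\|y^0\|_2)$. Therefore $\|y\|_2\le C_1\|y^0\|_2$, with $C_1$ independent of $\theta$.

Suppose that, for some $\theta$, every $y^0\in L^2$ produces $y\in L^2$, as is the case for $\theta=0$. By causality, the last bound then holds on every interval $[0,t_1]$. A solution for $\theta'$ is a solution for $\theta$ with input $y^0+(\theta'-\theta)g*\phi(y)$. It therefore lies in $L^2$ whenever $|\theta'-\theta|C_1\|g\|_1\le1/2$. Finitely many such steps reach $\theta=1$.

Since $\alpha>1/2$, Lemma 2 gives $\|c^Tq^0\|_2\le CR$ and $\Phi\in L^2$. A convolution of two $L^2$ functions is bounded by the product of their norms and tends to zero. The theorem follows from $q=q^0+\Phi b*\phi(y)$. ∎

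### 5.4 Limits of the Eigenvalue Tests

The following counterexamples are nonconstant periodic solutions on the whole line. Their pasts are therefore periodic rather than constant.

**Theorem 4.** *Each of the following systems can be chosen to have a nonconstant periodic solution.*

*(a) For every $\alpha\in(1/2,1)$: a system (4) that satisfies Assumption 1, with a smooth state-dependent weight $k(q)\in[-1,1]$.*

*(b) For every $\alpha\in(0,1)$: a smooth system (2) of common order $\alpha$ whose Jacobians lie in a compact convex set of Hurwitz matrices.*

*(c) For every $\kappa>1$: a planar linear system with resolvent bound $\kappa$ and common order at most $1/\kappa$.*

*The dimension in (a) and (b) may depend on $\alpha$.*

**Proof.** Let $\lambda_n=(in)^\alpha$.

(a) The series
$$P(t)=-\sum_{n\text{ odd}}(\lambda_n+\varepsilon)^{-2}e^{int}$$
converges absolutely, uniformly for $\varepsilon\ge0$, because $2\alpha>1$. At $\varepsilon=0$, its value at the origin is $-2\cos(\pi\alpha)\sum_{n>0\text{ odd}}n^{-2\alpha}>0$. Fix $\varepsilon>0$ and $\delta\in(0,\pi/4)$ such that $P>0$ on $[-2\delta,2\delta]$.

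Let $\chi\ge0$ be a nonzero smooth function supported in $[-\delta,\delta]$, and set
$$r(t)=\sum_{l\in\mathbb Z}(-1)^l\chi(t-l\pi),\qquad q_1=\frac1\pi P*\chi,\qquad q_2=(D^\alpha+\varepsilon)q_1.$$
Comparing Fourier coefficients gives $(D^\alpha+\varepsilon)^2q_1=-r$. Both $r$ and $q_1$ change sign under a shift by $\pi$, and $q_1>0$ on $[-\delta,\delta]$. Thus $r=wq_1$ for a smooth periodic function $w$ with values in some interval $[0,\bar w]$, and
$$D^\alpha q_1=-\varepsilon q_1+q_2,\qquad D^\alpha q_2=-\varepsilon q_2-wq_1.$$
The frozen eigenvalues are $-\varepsilon\pm i\sqrt w$.

To express $w$ through the state, append the periodic solutions of $D^\alpha z_l=z_{l-1}-z_l$ for $1\le l\le L$, with $z_0=q_1$. This only adds the eigenvalue $-1$. Each stage divides the $n$th Fourier coefficient by $1+\lambda_n$, whose modulus increases with $|n|$. The first harmonic of $q_1$ is nonzero. After rescaling and a time shift, $(z_{L-1},z_L)$ therefore converges in $C^1$, as $L\to\infty$, to the nondegenerate ellipse $(\operatorname{Re}[(1+\lambda_1)e^{it}],\cos t)$.

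For large $L$, the orbit is thus embedded, and $w$ extends from it to a smooth function of the state with values in $[0,\bar w]$. Writing $w=\bar w(1+k)/2$ gives the form (4).

(b) Let $\ell(\lambda)=(\lambda+1)/(\lambda+2)$ and
$$G_1=\frac{\ell^{-L}}{\lambda+1},\qquad G_2=\frac{\ell^{L}}{\lambda+1}.$$
With $r=|\lambda|$ and $a=\cos\arg\lambda>0$, the quantity $|\ell|^2=(r^2+2ar+1)/(r^2+4ar+4)$ is strictly increasing in $r$. Hence $|\ell(\lambda_1)|<|\ell(\lambda_2)|<|\ell(\lambda_3)|$.

Take real realizations $(A_j,b_j,c_j)$ of $G_j$ with $A_j$ Hurwitz. Apply them componentwise to signals in $\mathbb C=\mathbb R^2$ for $j=1$, and in $\mathbb C^2=\mathbb R^4$ for $j=2$. Consider
$$D^\alpha x_1=A_1x_1+b_1\phi_1(y_2),\qquad D^\alpha x_2=A_2x_2+b_2\phi_2(y_1),\qquad y_j=c_j^Tx_j.$$
Here
$$\phi_1(u,v)=\frac{\bar uv}{G_1(\lambda_1)},\qquad\phi_2(z)=\Big(\frac{z^2}{G_2(\lambda_2)},\frac{z^3}{G_2(\lambda_3)}\Big),$$
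each multiplied by a fixed smooth cutoff that equals one on the ball of radius two. This system has a periodic solution with $y_1=e^{it}$ and $y_2=(e^{2it},e^{3it})$.

The real Jacobians $F_j=D\phi_j$ satisfy
$$\|F_1\|\le C|\ell(\lambda_1)|^L,\qquad\|F_2\|\le C|\ell(\lambda_2)|^{-L}.$$
Choose $L$ so that the product of these bounds is less than one. As $F_1$ and $F_2$ range over the two balls, the closed-loop matrices form a compact convex set. An eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ would make $I-G_1(\lambda)G_2(\lambda)F_1F_2$ singular. This is impossible, because $|G_1G_2|=|\lambda+1|^{-2}\le1$.

(c) Let $A$ be the planar rotation by $\vartheta=\arcsin(1/\kappa)$. In the Euclidean norm, $\kappa(\{A\})=1/\sin\vartheta=\kappa$. At the order $\alpha=2\vartheta/\pi\le1/\kappa$, the function $e^{it}$ is a solution. ∎

## 6 Example

To illustrate that memory itself can cause convergence, consider one follower with opinion $z\in\mathbb C$ and three leaders whose triangle contains the disc of radius $3$ about the origin. Let
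$$F(z)=(2+2i)\,sz,\qquad s=(1+|z|^2)^{-1/2},$$
and take the barycentric coordinates of $F(z)$ as the three weights in (3). These weights are smooth and positive, and $f(z)=F(z)-z$.

At integer order, $\frac d{dt}|z|=(2s-1)|z|$ and the angular speed is $2s$. Every nonzero solution therefore approaches a limit cycle of radius $\sqrt3$.

On the other hand,
$$\det(\mu I-DF)=(\mu-2s)(\mu-2s^3)+4s^4.$$
This is positive for $\mu\ge1$ and $0\le s\le1/2$. For $1/2<s\le1$, it is at least $4s^4-s^2(1-s^2)^2>0$. Hence no matrix in the compact closure of the Jacobians of $f$ has an eigenvalue in $[0,\infty)$. By Theorem 1, at every sufficiently small order, the opinion converges to the origin from every past.

## 7 Conclusion

Eigenvalues of frozen linear models, taken over a compact set, are shown to certify global convergence of nonlinear networks with sufficiently long memory. Under the Hurwitz hypothesis, the threshold for one state-dependent rank-one weight is exactly $1/2$, and it is at least $3/4$ for one slope-restricted nonlinearity. For general vector fields, only nonnegative real eigenvalues obstruct the test at small common orders, and the worst-case threshold is of order $1/\kappa$.

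Two thresholds are not determined here. The weight in Theorem 4(a) depends on more than $c^Tq$, so Aizerman's conjecture for a time-invariant $\phi$ may remain true somewhat above $1/2$. The largest order for Kalman's conjecture is also open.
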